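\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\PE}{\textsc{Preference Elicitation}}

\title{\bf Eliciting Preferences Single Peaked on Trees,\\ One Leaf at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ voters rank $m$ candidates, and that their rankings are single peaked on a known tree with $\ell$ leaves and path cover number $k$. Dey and Misra proved that all the rankings can be learned with $O(mn\log k)$, or equivalently $O(mn\log\ell)$, comparison queries. Their proof splits the tree into paths, runs Conitzer's algorithm on each path, and performs a multiway merge. We give a proof of a few lines whose only tool is binary search: keep the leaves in a sorted list and repeatedly delete the worst one. It yields the explicit bound $n(m-1)\lceil\log_2\ell\rceil$, which is exactly optimal on paths and has the best possible leading constant as $\ell$ grows. A short extension shows that the query complexity on every tree is $\Theta(n\sum_i\ell_i\log\ell_i)$, where $\ell_i$ is the number of nodes removed in the $i$th round of stripping off all leaves.
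\end{abstract}

\section{Introduction}

A group of agents that wants to reach a joint decision must first find out what its members prefer. With many candidates, writing down a full ranking is a burden, and it is easier for a voter to answer \emph{comparison queries} of the form ``do you prefer $x$ to $y$?''. The goal of \emph{preference elicitation} is to recover the rankings from few such answers. For unrestricted rankings this is the sorting problem, so $n$ voters and $m$ candidates require $\Theta(mn\log m)$ queries.

Structure in the rankings lowers the cost. Conitzer~\cite{Con} showed that $O(mn)$ queries suffice for rankings that are \emph{single peaked}~\cite{Bla} along a known path. Dey and Misra~\cite{DM} treated the wider domain, due to Demange~\cite{Dem}, of rankings that are \emph{single peaked on a tree}. Their main theorem gives $O(mn\log k)$ queries if the tree can be covered by $k$ disjoint paths, and hence $O(mn\log\ell)$ queries if it has $\ell$ leaves \cite[Theorem~2 and Corollary~1]{DM}. They also exhibited trees on which these bounds are tight. This paper gives a simpler proof of their theorem, with the explicit constants shown in Table~\ref{tbl}.

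\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}\hline
Parameter & Dey and Misra & This paper & Proved in\\\hline\hline
Path cover number $k$ & $O(mn\log k)$ & $n(m-1)\lceil\log 2k\rceil$ & Theorem~\ref{thm:main}\\\hline
Number of leaves $\ell$ & $O(mn\log\ell)$ & $n(m-1)\lceil\log\ell\rceil$ & Theorem~\ref{thm:main}\\\hline
Distance from a path $d$ & $O(mn+nd\log d)$ & $n(2m+d\log d)$ & Corollary~\ref{cor:dist}\\\hline
Layer sizes $\ell_1,\ell_2,\ldots$ & --- & $5n\sum_i\ell_i\log\ell_i$ & Theorem~\ref{thm:layers}\\\hline
\end{tabular}
\caption{Upper bounds on the number of queries. Section~\ref{sec:lb} matches each of them up to a constant factor, and the last one on every tree.}\label{tbl}
\end{table}

\subsection{Our Contributions}

With its citations unfolded, the proof in~\cite{DM} has four stages. It finds a smallest path cover, locates the voter's peak on each path, merges the two sides of each peak, and combines the resulting $k$ lists by divide and conquer. The bound in terms of $\ell$ needs a further lemma that partitions a tree into at most $\ell$ paths.

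\begin{itemize}
\item We replace all of this by one loop (Theorem~\ref{thm:main}). The least preferred candidate is a leaf, and deleting a leaf never increases the number of leaves. So a vote can be read from the bottom up, with one binary search per candidate in a list of fewer than $\ell$ entries. No path cover is computed, no peak is searched for, and no merging routine is called. Conitzer's bound for paths is now the special case $\ell=2$.

\item The same loop gives the query complexity of each individual tree up to a constant factor (Theorems~\ref{thm:layers} and~\ref{thm:lb}). All the lower bounds for elicitation in~\cite{DM} then follow from one formula (Corollary~\ref{cor:lb}). The proof of the main theorem does not depend on these additions.
\end{itemize}

Dey and Misra also study the separate problem of finding a weak Condorcet winner, which we do not revisit.

\subsection{Related Work}

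The fact that a last-ranked candidate must be a leaf underlies Trick's algorithm for recognizing this domain~\cite{Tri}; see also \cite[Section~4.4]{ELP}. On a path, our algorithm is the folklore method of sorting a unimodal sequence by comparing its two ends.

The closest technique comes from sorting under partial information. Fredman~\cite{Fre} showed that an order known to be one of $N$ given orders can be found with $\log N+O(m)$ comparisons. Repeatedly extracting the least of the elements that could come next is the \emph{topological heapsort} of Haeupler et al.~\cite{HHI}. Berendsohn~\cite{Ber} extended it to antimatroids, including the perfect elimination orders of a chordal graph. Our loop is this scheme for the leaf deletion orders of a tree, and we claim no credit for the scheme. Since a tree has at most $\ell^{m-1}$ such orders, the theorem of Dey and Misra can also be deduced from Fredman's theorem or from \cite[Theorem~5 and Section~4.4]{Ber}. The first route works with the exponentially large set of possible orders. The second relies on a heap with the working-set property and on a reduction, through interval orders, to the analysis in~\cite{HHI}. Our point is that a sorted list and a count of the leaves are enough.

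These general results already give algorithms that are optimal up to a constant factor on every tree. What Theorem~\ref{thm:layers} adds is a closed formula with an elementary proof. Layers, and the sorting of a subset, appear for antimatroids in \cite[Section~5]{Ber}. Binary insertion into a long chain and unbalanced merging, which we use after the main theorem, both appear for partial orders in Cardinal et al.~\cite{CFJ}. Our lower bound is the counting argument of~\cite{Con,DM}, with levels measured from the leaves instead of from a root.

\medskip
Section~\ref{sec:prelim} fixes the terminology, Section~\ref{sec:pe} contains the proofs, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}

There are $n$ voters and a set $C$ of $m\ge2$ candidates. A \emph{vote} is a strict linear order $\succ$ on $C$, and a \emph{profile} consists of one vote per voter. Let $T$ be a tree with node set $C$. A vote is \emph{single peaked on $T$} if for every path $(x_1,\dots,x_t)$ in $T$ there is an index $p$ with
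\[
x_1\prec\cdots\prec x_p\succ\cdots\succ x_t .
\]
A profile is single peaked on $T$ if all its votes are. Logarithms are to base two, $0\log0=0$, and $O(mn\log k)$ is read as $O(mn)$ when $k=1$.

\paragraph{Trees.}
A \emph{leaf} is a node of degree at most one, so a one-node tree has one leaf. The \emph{path cover number} of $T$ is the least number of node-disjoint paths in $T$ that together contain every node. The \emph{distance of $T$ from a path} is the least number of nodes that must be deleted to leave a path. A \emph{balanced subdivision of a star} consists of a center and two or more paths of equal length, the \emph{legs}, each joined to the center at one end.

\paragraph{Problem Definition and Known Results.}
A \emph{query} names a voter and two candidates, and returns the one that this voter prefers. As in~\cite{DM}, algorithms are deterministic and we count queries in the worst case.

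\begin{definition}[\PE]
The input is a tree $T$ and query access to an unknown profile that is single peaked on $T$. The task is to output the profile.
\end{definition}

A list is \emph{sorted} if it agrees with the vote of the voter being questioned. The main theorem needs only the following fact about binary search.

\begin{observation}\label{obs:bin}
A candidate can be inserted into a sorted list of fewer than $s$ entries with at most $\lceil\log s\rceil$ queries.
\end{observation}

Indeed, there are at most $s$ possible positions, and a comparison with a middle entry halves their number, rounding up.

\section{Results for \PE}\label{sec:pe}

\subsection{Algorithmic Results}

We start with the main theorem. The idea is that only a leaf can come last, so at any moment only the leaves need to be kept in order.

\begin{theorem}\label{thm:main}
On a tree $T$ with $\ell$ leaves and path cover number $k$, \PE{} can be solved in polynomial time with at most
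$n(m-1)\lceil\log\ell\rceil\le n(m-1)\lceil\log 2k\rceil$ queries.
\end{theorem}

\begin{proof}
For each voter, start with $S=T$ and an empty sorted list $L$, and repeat these two steps until $S$ is empty.
\begin{enumerate}
\item Insert into $L$, by binary search, each leaf of $S$ that is not yet in $L$.
\item Output the worst entry of $L$, and delete it from $L$ and from $S$.
\end{enumerate}
When a leaf is deleted from a tree, the rest stays connected, the other leaves remain leaves, and only its neighbor can become a new leaf. So after Step~1 the list $L$ consists of the leaves of the tree $S$, and there are at most $\ell$ of them.

The worst candidate in $S$ is a leaf of $S$, since otherwise it and two of its neighbors would form a path that violates single peakedness. Hence Step~2 outputs the worst candidate in $S$, and the vote is produced from last to first.

Each candidate is inserted once, into a list of fewer than $\ell$ entries, and the first insertion is free. This costs at most $(m-1)\lceil\log\ell\rceil$ queries. Finally, $\ell\le2k$ because in a path cover every leaf of $T$ is an end of its path.
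\end{proof}

This proves the theorem of Dey and Misra in both its forms. Their bound for trees that are close to a path follows by inserting the leftover candidates one at a time.

\begin{corollary}\label{cor:dist}
On a tree at distance $d$ from a path, \PE{} can be solved with at most $n(2m+d\log d)$ queries.
\end{corollary}

\begin{proof}
For each voter, sort the path on $m-d$ nodes with at most $m-d-1$ queries by Theorem~\ref{thm:main}. If $d>0$, insert the other $d$ candidates with at most $1+\log m$ queries each. The total is at most $m+d\log d+d\log(m/d)\le 2m+d\log d$, since $\log x\le x$.
\end{proof}

The bound of Theorem~\ref{thm:main} is wasteful when most candidates lie in a subtree with far fewer than $\ell$ leaves. To account for this, put $T_1=T$, let $X_i$ be the set of leaves of $T_i$, and put $T_{i+1}=T_i-X_i$, until no node remains. Each nonempty $T_i$ is a tree, and the \emph{layers} $X_1,X_2,\ldots$ partition $C$. Define
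\[
\ell_i=|X_i|,\qquad \Phi(T)=\sum_i\ell_i\log\ell_i .
\]
Only the last layer can be a singleton, so $\Phi(T)\ge m-1$. The first layer gives $\Phi(T)\ge\ell\log\ell\ge2$. We now run the loop separately on groups of layers of similar size.

\begin{theorem}\label{thm:layers}
On every tree $T$, \PE{} can be solved in polynomial time with at most $5n\Phi(T)$ queries.
\end{theorem}

\begin{proof}
Fix a voter. First, any set $Y$ of nodes of a subtree $S$ with at most $2^j$ leaves can be sorted with at most $j|Y|$ queries. To do so, run the loop of Theorem~\ref{thm:main} from $S$, but before each Step~1 keep deleting leaves outside $Y$ until there are none, stopping if $S$ becomes empty. These deletions need no queries and do not increase the number of leaves. After them the worst node of $S$, being a leaf, is the worst remaining member of $Y$. Only members of $Y$ are ever inserted, at a cost of at most $j$ each.

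For $j\ge1$, let $Y_j$ be the union of the layers $X_i$ with $\max\{1,\lceil\log\ell_i\rceil\}=j$. If $X_i$ is the first of these layers, then $Y_j$ lies in $T_i$, which has $\ell_i\le2^j$ leaves. So $Y_j$ can be sorted with at most $j|Y_j|$ queries.

Now merge the sorted sets $\ldots,Y_3,Y_2,Y_1$, in this order, into an initially empty list. A merge of two lists costs at most one query per entry, since comparing their worst entries identifies the next output. A member of $Y_j$ takes part in at most $j$ merges. Sorting and merging therefore cost at most $2\sum_j j|Y_j|$ queries. We have $\lceil\log s\rceil\le2\log s$ for $s\ge2$, and at most one layer is a singleton, so this is at most $4\Phi(T)+2\le5\Phi(T)$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lb}

One count serves for all trees, because a voter who ranks the candidates layer by layer may order each layer freely.

\begin{theorem}\label{thm:lb}
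On every tree $T$, every \PE{} algorithm needs at least
$n\sum_i\log(\ell_i!)\ge n\Phi(T)/2$ queries.
\end{theorem}

\begin{proof}
Suppose that in some vote no node is ranked below two of its neighbors. Then along any path the preference keeps falling once it has started to fall, so the vote is single peaked on $T$.

Put $X_1$ at the bottom of the vote, $X_2$ just above it, and so on, with an arbitrary order inside each layer. Every candidate ranked above a node $x\in X_i$ lies in $T_i$, where $x$ has at most one neighbor. So all these votes are single peaked on $T$, and they give $(\prod_i\ell_i!)^n$ profiles. An algorithm that makes at most $q$ queries has at most $2^q$ possible outputs, whence $q\ge n\sum_i\log(\ell_i!)$. The second inequality holds because $(s!)^2=\prod_{a=1}^{s}a(s+1-a)\ge s^s$.
\end{proof}

Thus the query complexity on $T$ is $\Theta(n\Phi(T))$. Evaluating the formula recovers Theorems~4--6 and Corollaries~2--5 of~\cite{DM}.

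\begin{corollary}\label{cor:lb}
\PE{} requires
\begin{enumerate}
\item[(a)] $\Omega(mn\log\ell)$ queries on every balanced subdivision of a star with $\ell$ leaves, and, for each $k$, $\Omega(mn\log k)$ queries on arbitrarily large trees with path cover number $k$;
\item[(b)] $\Omega(n\ell\log\ell)$ and $\Omega(nk\log k)$ queries on every tree with $\ell$ leaves and path cover number $k$;
\item[(c)] $\Omega(mn+nd\log d)$ queries on some tree at distance $d$ from a path, whenever $1\le d\le m-3$;
\item[(d)] $\Omega(mn\log m)$ queries on some trees of each of the following kinds: pathwidth $1$, pathwidth $\Theta(\log m)$, maximum degree $3$, maximum degree $m-1$, diameter $2$, and diameter $m/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Every layer except the center has size $\ell$, so $\Phi(T)=(m-1)\log\ell$. The path cover number is $\ell-1$. Indeed, in any cover the path through the center misses at least $\ell-2$ legs, each of which needs a path of its own, and joining two legs through the center attains this number. Now take $\ell=k+1$.

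(b) Since $\Phi(T)\ge\ell\log\ell$, it is enough to check that $k\le\ell$. Root $T$, and link each node that has children to one of them. The links partition the nodes into paths, each of which ends in a leaf.

(c) Attach $d$ new leaves to the second node of a path on $m-d$ nodes. A longest path still has $m-d$ nodes, so the distance from a path is $d$. There are $d+2$ leaves, so $\Phi(T)\ge\max\{m-1,\,d\log d\}$.

(d) Apply (b) to stars, to complete binary trees, and to the trees of (c) with $m$ even and $d=m/2-1$. All of them have $\Omega(m)$ leaves.
\end{proof}

Finally, the simple loop loses very little in the constants. On a balanced subdivision of a star, Theorem~\ref{thm:lb} and $\ell!\ge(\ell/e)^\ell$ give a lower bound of $n(m-1)(\log\ell-\log e)$. So Theorem~\ref{thm:main} is within $2.5\,mn$ queries of the optimum on these trees, and its leading constant cannot be improved as $\ell$ grows. On a path, the $2^{m-1}$ ways of repeatedly deleting an end give distinct votes, read from last to first, in which no node is ranked below two neighbors. So $n(m-1)$ queries are necessary, and Theorem~\ref{thm:main} is exactly optimal. For comparison, the bound in \cite[Theorem~1]{Con} is $m-2+\lceil\log m\rceil$ per voter.

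\section{Conclusions and Future Work}\label{sec:end}

Reading a vote from the bottom reduces elicitation on a tree to binary insertion among its leaves. This proves the theorem of Dey and Misra directly, and it leads to the formula $\Theta(n\sum_i\ell_i\log\ell_i)$ for an arbitrary tree.

We have assumed throughout that the tree is given. For paths, Conitzer~\cite{Con} showed that one known vote can replace knowledge of the path. It would be interesting to know whether an equally short argument applies when the tree is hidden and only its number of leaves is known.

\end{document}
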